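# Polynomial-Time Low-Rank Tensor Regression with One Well-Conditioned Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the regression of $p_1\times p_2$ matrix responses on $p$ covariates under Gaussian noise of known variance $\sigma^2$. The coefficient tensor has CP rank at most $K$ and at most $s$ nonzero frontal slices. We assume that its first factor matrix is well conditioned. The other two factors are arbitrary, $K$ may be as large as $p_1$, and the components need not be strong, separated or identifiable. Under a sparse eigenvalue condition on the design $X$ and a polynomial bound on the signal, a polynomial-time procedure has risk at most

$$\sigma^2K\big(p_1+p_2+s+\sqrt{p_1p_2\bar s}\big),\qquad \bar s=\min\{\operatorname{rank}X,\ \max(s,\,s^2/K^2)\},$$

up to logarithmic factors. For column-orthogonal designs, it also controls the tensor group false discovery rate in finite samples. For the identity design, $K\le\min(p_1,p_2)$ and polynomially related dimensions, the hypergraphic planted clique conjecture implies that no polynomial-time estimator improves this rate by a polynomial factor. For denoising tensors with two orthonormal factors and slices that are not exponentially elongated, one semidefinite program gives a bound without logarithms or a signal restriction. That bound is parametric once the components are separated at the computational threshold.

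## 1. Introduction

Matrix-valued responses arise when a network or an image is recorded for each subject together with a vector of covariates. A standard model is

$$Y_i=B\times_3x_i+E_i,\qquad i=1,\dots,n, \tag{1}$$

where $x_i\in\mathbb R^p$, $B\in\mathbb R^{p_1\times p_2\times p}$, and the noise entries are independent $N(0,\sigma^2)$ variables. One assumes a CP decomposition $B=[\![U,V,W]\!]=\sum_{k\le K}u_k\circ v_k\circ w_k$ in which only $s$ frontal slices are nonzero. This leaves about $K(p_1+p_2+s)$ parameters, but least squares over such tensors is intractable in general. We ask how much of the saving can be obtained in polynomial time, uniformly over $B$, with a finite-sample guarantee for the selected covariates.

### 1.1 Related Work

Our starting point is Chen and Luo (2022). They take $U$ and $V$ to be column-orthogonal, which they call a low-rank orthogonal decomposition (LROD), and select slices by group SLOPE (Brzyski et al., 2019). To compute their estimator, they replace the Khatri–Rao product $H=V\odot U$ by an arbitrary column-orthogonal matrix. This discards the matrix structure of the response, at a cost quantified in Section 2. Their false discovery argument treats the fitted $H$ as independent of the noise. We do not rely on that argument.

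For Tucker models, Zhang and Xia (2018) located the computational threshold for tensor SVD using hypergraphic planted clique. Related lower bounds appear in Luo and Zhang (2022) and Lee and Wang (2023). Tucker methods leave the core unstructured. They therefore pay $K^3$ when $K$ is at most the three dimensions, and gain nothing when $K$ is proportional to all three.

Methods that use the CP structure aim to recover the components, and need conditions that make this possible.

- Power iteration (Anandkumar et al., 2014) and sum-of-squares methods (Ma, Shi and Steurer, 2016) need sufficiently strong components and are analyzed for orthogonal or otherwise well-behaved factors.
- Joint diagonalization (Kuleshov et al., 2015; He and Kressner, 2022) treats two invertible factors under small noise.
- With only one factor of full column rank, algorithms are known for generic components (De Lathauwer, 2006; Johnston et al., 2023).
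- Sivan (2026) decomposes noiseless tensors under Kruskal's condition.

Auddy and Yuan (2022) give optimal, algorithm-independent perturbation bounds when all three factors are orthonormal. We know of no polynomial-time estimator that improves on the raw data by a polynomial factor, uniformly over LROD tensors, when the rank is proportional to all three dimensions.

### 1.2 Our Contributions

We show that one well-conditioned factor is enough for efficient estimation (Theorem 1). The method never decomposes the tensor. It learns a low-rank linear smoother by semidefinite programming, and sets aside a few directions along which the program may overfit. A determinant potential limits the number of such directions.

For LROD tensors, a single program pays the computational price only for components that are weak or nearly tied (Theorem 2). We then obtain a regression procedure with false discovery control (Theorem 3) and a matching conditional lower bound (Theorem 4).

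For illustration, take an orthogonal design with $p_1=p_2=p=s=K=D$ and $\sigma=1$.

| Estimator and class | Order of the risk |
|---|---|
| Raw data, matricization or Tucker projection | $D^3$ |
| Theorem 1: one well-conditioned factor, polynomially bounded signal | $D^{5/2}$, up to logarithms |
| Theorem 2: all LROD tensors | $D^{5/2}$ |
| Theorem 2: LROD tensors with separation at least $CD^{3/4}$ | $D^2$ |
| Any polynomial-time estimator, under the clique conjecture | not below $D^{5/2-\epsilon}$ |

Several ingredients are borrowed. Our programs combine the Fantope relaxation (Vu et al., 2013) with the partial transpose of Peres (1996), and are related to the degree-four relaxation of Hopkins, Shi and Steurer (2015). Lemma 5 is a quantitative relative of the criterion of Eckart and Young (1939) for simultaneous SVD. Lemma 6 is a nonasymptotic counterpart of Aubrun (2012), proved by an argument of Pisier (2012). The removal of directions is inspired by Forster decompositions (Diakonikolas et al., 2021) and by the elliptical potential argument of online learning.

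### 1.3 Notation and preliminaries

Put $m=p_1p_2$ and $d=p_1+p_2$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $c,C$ are absolute constants. A tensor $A$ with frontal slices $A_1,\dots,A_N$ is identified with the $N\times m$ matrix of its vectorized slices.

An $m\times m$ matrix $\Pi$ acts on $p_1\times p_2$ matrices, and $M\otimes P$ denotes the map $D\mapsto MDP$ for symmetric $M,P$. The partial transpose and the partial traces of $\Pi$ are

$$(\Pi^\Gamma)_{ab,a'b'}=\Pi_{ab',a'b},\qquad(\Pi_1)_{aa'}=\sum_b\Pi_{ab,a'b},\qquad(\Pi_2)_{bb'}=\sum_a\Pi_{ab,ab'}.$$

For a symmetric operator $Q$, write $Q(A,A')=\sum_j\langle A_j,QA'_j\rangle$ and $Q(A)=Q(A,A)$.

By adding artificial noise, one Gaussian observation can be *split* into $k$ independent copies with the same mean and variance $k\sigma^2$ (see Rasines and Young, 2023). Real arithmetic and Gaussian sampling have unit cost. It suffices to solve our semidefinite programs to additive accuracy one, so we omit this error.

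We use Gaussian concentration and three standard facts.

- **(G1)** An $a\times b$ standard Gaussian matrix satisfies $\mathbb E\|G\|\le\sqrt a+\sqrt b$ and $\mathbb E\|GG^\top-bI\|\le C(a+\sqrt{ab})$.
- **(G2)** For a finite family $\mathcal F$ of nonnegative 1-Lipschitz functions of a standard Gaussian vector, $\mathbb E\max f^2\le C\{\max(\mathbb Ef)^2+\log(2|\mathcal F|)\}$.
- **(G3)** A centered jointly Gaussian $a\times b$ matrix satisfies $\mathbb E\|G\|\le\sqrt{2v\log(a+b)}$, where $v=\max(\|\mathbb EGG^\top\|,\|\mathbb EG^\top G\|)$ (Tropp, 2015, Theorem 4.1.1).

Section 2 defines the model classes, Section 3 states the results, and Section 4 gives the algorithms. The proofs are in the appendices.

## 2. Model

Let $\mathbb B_\kappa$ be the set of tensors $[\![U,V,W]\!]$ for which $U\in\mathbb R^{p_1\times K}$ has full column rank and condition number at most $\kappa$. The factors $V$ and $W$ are unrestricted, and $K$ may exceed their numbers of rows. The LROD class $\mathbb B_{\rm o}\subset\mathbb B_1$ requires $U^\top U=V^\top V=I_K$.

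In matrix form, (1) reads $Y=XB+E$. If $O$ has orthonormal columns, then $O^\top Y$ has white noise and mean $[\![U,V,O^\top XW]\!]$. Both classes are preserved by this operation, so the central problem is the denoising problem

$$Y_j=A_j+\sigma Z_j,\qquad j=1,\dots,N, \tag{2}$$

with independent standard Gaussian matrices $Z_j$. Throughout, $K$, $\kappa$ and $\sigma$ are known.

The matrix structure of the response cannot be ignored. Let $X^\top X=I_p$, and consider an estimator that is equivariant under orthogonal transformations of $\mathbb R^m$. A global minimizer of the relaxed problem of Chen and Luo (2022), with symmetric tie-breaking, is an example. Every $p\times m$ matrix supported on a fixed set of $\min(K,s)$ rows can be written as $WH^\top$ with $H^\top H=I_K$, and can thus be rotated into $\mathbb B_{\rm o}$. The maximal risk of the estimator over tensors in $\mathbb B_{\rm o}$ with at most $s$ nonzero slices is therefore at least $\sigma^2\min(K,s)\,p_1p_2$.

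## 3. Statistical Results

### 3.1 Estimate Accuracy

**Theorem 1.** *In model (2), Algorithm 1 runs in polynomial time, and for every $A\in\mathbb B_\kappa$,*

$$\mathbb E\|\hat A-A\|_F^2\le C\kappa^2\sigma^2K\big(p_1+p_2+N+\sqrt{p_1p_2N}\big)\log(2p_1p_2N)\log\big(2+\|A\|_F/\sigma\big).$$

For an LROD tensor, define the separation of component $k$ by

$$\Delta_k=\min\Big\{\|w_k\|,\ \min_{l\ne k}\|w_k-w_l\|,\ \min_{l\ne k}\|w_k+w_l\|\Big\}.$$

**Theorem 2.** *Suppose that $\min(p_1,p_2)\ge\log\max(p_1,p_2)$. There is an absolute constant $C_0$ such that, in model (2), Algorithm 2 satisfies, for every $A\in\mathbb B_{\rm o}$,*

$$\mathbb E\|\hat A-A\|_F^2\le C\sigma^2\Big\{K(p_1+p_2+N)+K_0\sqrt{p_1p_2N}\Big\},$$

*where $K_0$ is the number of $k$ with $\Delta_k^2<C_0\sigma^2(p_1+p_2+\sqrt{p_1p_2N})$.*

The algorithm does not need to know $K_0$. When $K_0=0$, its risk has the order of the number of parameters, at any rank and however unequal the component strengths.

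### 3.2 Regression and TgFDR Control

Following Chen and Luo (2022), the tensor group false discovery rate is

$${\rm TgFDR}=\mathbb E\,\frac{\#\{j:B_j=0,\ \hat B_j\ne0\}}{\max(1,\#\{j:\hat B_j\ne0\})}.$$

Let $r=\operatorname{rank}X$ and $\bar s=\min\{r,\max(s,s^2/K^2)\}$.

**Theorem 3.** *Let $1\le s\le p$, $\ell\ge\max\{1,\log(2npm)\}$ and $\phi\in(0,1]$ be given. Suppose that*

$$\phi\|b\|\le\|Xb\|\le\|b\|\quad\text{whenever }\|b\|_0\le8s\ell/\phi^2. \tag{3}$$

*(a) Algorithm 3 runs in time polynomial in the dimensions, $\ell$ and $1/\phi$. If $B\in\mathbb B_\kappa$ has at most $s$ nonzero slices and $\|B\|_F\le\sigma e^\ell$, then*

$$\mathbb E\|\hat B-B\|_F^2\le C_\phi\,\kappa^2\ell^3\,\sigma^2K\big(p_1+p_2+s+\sqrt{p_1p_2\bar s}\big). \tag{4}$$

*(b) If $X^\top X=I_p$ and $q\in[e^{-\ell},1/4]$, the group SLOPE version satisfies (4) under the same conditions. It also has ${\rm TgFDR}\le q$ for every coefficient tensor.*

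Part (a) allows $p\gg n$. After rescaling, well-conditioned Gaussian designs satisfy (3) with high probability once $n$ exceeds a sufficiently large multiple of $s\ell\log p$.

### 3.3 Computational Limit

We use the following weak form of the conjecture discussed by Luo and Zhang (2020).

**Conjecture (HPC).** Fix $\nu\ge3$ and $\delta>0$. No randomized polynomial-time test distinguishes, with total error tending to zero, a uniformly random $\nu$-uniform hypergraph on $h$ vertices from one with a randomly planted clique of size at most $h^{1/2-\delta}$.

**Theorem 4.** *Let $X=I_p$, $K\le\min(p_1,p_2)$ and $s\le p$. Consider the tensors in $\mathbb B_{\rm o}$ with at most $s$ nonzero slices and norm at most $\sigma pm$.*

*(a) Every estimator has maximal risk at least $c\sigma^2K(p_1+p_2+s)$ over this set.*

*(b) Assume HPC. Let $p_1,p_2,p,s,K$ be efficiently computable functions of $t$, each of the form $t^{\alpha+o(1)}$, with positive exponents for $p_1,p_2,s$. For every $\epsilon>0$, no randomized polynomial-time estimator has maximal risk at most $t^{-\epsilon}\sigma^2K\sqrt{p_1p_2\bar s}$ for all large $t$.*

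In this setting and under HPC, Theorems 3 and 4 determine the polynomial-time minimax risk up to a factor $t^{o(1)}$. The rate is the same for LROD tensors and for tensors with one well-conditioned factor. False discovery control does not change it.

**Remark.** Removing the condition on $U$ would have consequences in algebraic complexity. Given a $k\times k\times k$ tensor of polynomially bounded norm, pad its first mode to length $k^{1.3}$, add unit noise, denoise, and accept if the squared error is below $k^3/10$. A version of Theorem 1 without $\kappa$ would make this test accept tensors of rank at most $k^{1.3}$ with high probability. The test rejects a standard Gaussian tensor, whose posterior variance is $1/2$ per entry. We know of no efficient test of this kind, and rank methods stop at $O(k)$ (Efremenko et al., 2018).

## 4. Semidefinite Algorithms

### 4.1 Convex Reformulation

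For an LROD tensor, the projector $\Pi=HH^\top$ is invariant under partial transposition. This linear constraint retains structure that the condition $H^\top H=I$ loses. It is useful for two reasons. First, it turns the residual into a sum of squares.

**Lemma 5.** *Let $\Pi=\sum_i\operatorname{vec}D_i\,(\operatorname{vec}D_i)^\top$ satisfy $\Pi^\Gamma=\Pi$, let $M$ be symmetric, and put $Q=M\otimes I-\Pi$. For $p_1\times p_2$ matrices $A,A'$,*

$$\langle A,QA'\rangle=\langle A,(M-\Pi_1)A'\rangle+\frac12\sum_i\big\langle A^\top D_i-D_i^\top A,\ A'^\top D_i-D_i^\top A'\big\rangle. \tag{5}$$

*In particular, $Q\succeq0$ if $\Pi_1\preceq M$.*

Second, it limits the fit to the noise. Put $z_j=\operatorname{vec}Z_j$ and $\mathcal N=\sum_j(z_jz_j^\top-I)$. Then $\langle\Pi,\mathcal N\rangle=\langle\Pi,\mathcal N^\Gamma\rangle$. The norm of $\mathcal N$ is of order $m+\sqrt{mN}$, but that of $\mathcal N^\Gamma$ can be much smaller.

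**Lemma 6.** *With $k=\lceil\log(2m)\rceil$,*

$$\big(\mathbb E\|\mathcal N^\Gamma\|^{2k}\big)^{1/2k}\le C\big(d+\sqrt{mN}\big)\sqrt{1+k/\min(p_1,p_2)}.$$

### 4.2 Denoising

Both denoisers split the data into two copies $Y',Y''$ and rescale them to unit noise. The output is scaled back at the end.

**Algorithm 1 (one well-conditioned factor).** If necessary, exchange modes two and three so that $p_2\le N$. Put $T=\lceil\sqrt{Kp_2/N}\rceil$ and $S_1=\{0\}\subset\mathbb R^{p_2}$. For $t=1,\dots,T$, let $P$ be the projector onto $S_t^\perp$ and do the following.

1. Minimize $Q(Y')-N\operatorname{tr}Q$ over $Q=M\otimes P-\Pi$, subject to
$$\Pi=\Pi^\Gamma=(I\otimes P)\Pi(I\otimes P)\succeq0,\qquad\Pi_1\preceq M,$$
$$I\preceq M\preceq\kappa^2I,\qquad\operatorname{tr}(M-I)\le\kappa^2K,\qquad\operatorname{tr}\Pi\le\kappa^2K.$$
2. Within $\{D:D=DP\}$, let $F$ project onto the eigenvectors of $Q$ with eigenvalue below $1/2$. Let $\hat A^{(t)}$ be the sum of $(FY''_j)_j$ and the best rank-$K$ approximation of $(Y''_j(I-P))_j$ in the mode-one unfolding.
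3. Draw a unit eigenvector $x$ of $\Pi_2$ with probability proportional to its eigenvalue, taking $x=0$ if $\Pi=0$. Round its coordinates toward zero to multiples of $1/(mp_2)$, obtaining $\tilde x$. Put $S_{t+1}=S_t+\operatorname{span}(\tilde x)$.

Return $\hat A=T^{-1}\sum_t\hat A^{(t)}$.

**Algorithm 2 (LROD).** Let $\Pi$ maximize $\Pi(Y')$ subject to

$$\Pi=\Pi^\Gamma\succeq0,\qquad\Pi_1\preceq I,\qquad\Pi_2\preceq I,\qquad\operatorname{tr}\Pi=K.$$

Return $\hat A_j=\Pi Y''_j$.

### 4.3 Regression

We use a block version of forward selection (compare Das and Kempe, 2011). Let $X_j$ be column $j$ of $X$, and let $P_S$ project onto the span of the columns indexed by $S$. For a response $Y$ with $m'$ columns and unit noise, *screening* starts from $S=\emptyset$. In each of $\lceil6\ell/\phi^2\rceil$ rounds, it adds the $s$ indices with the largest scores

$$g_j=\|X_j^\top P_S^\perp Y\|^2-m'\|P_S^\perp X_j\|^2.$$

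**Algorithm 3.** Split $Y$ into $Y^{(1)},Y^{(2)},Y^{(3)}$ and rescale to unit noise.

1. If $s\le K\sqrt r$, obtain $S$ by screening $Y^{(1)}$. Otherwise put $S=\{1,\dots,p\}$. Let $O\in\mathbb R^{n\times N}$ be an orthonormal basis of the range of $P_S$.
2. If $N\le m$, denoise $O^\top Y^{(2)}$ by Algorithm 1. Otherwise leave it unchanged. Let $\hat H$ contain $K$ leading right singular vectors of the result.
3. Screen $Y^{(3)}\hat H$, and let $\hat W$ be the least squares fit on the selected columns. In the *group SLOPE version*, take instead
$$\hat W=\arg\min_W\ \tfrac12\|Y^{(3)}\hat H-XW\|_F^2+\sum_j\lambda_j\|W\|_{(j)},\qquad\lambda_j=F_{\chi_K}^{-1}(1-qj/p),$$
where $\|W\|_{(j)}$ is the $j$th largest row norm.

Scale $\hat W\hat H^\top$ back and project it onto the Frobenius ball of radius $\sigma e^\ell$.

## 5. Conclusions

One well-conditioned factor suffices for efficient estimation of a CP tensor whose rank is as large as the first dimension. In the setting of Theorem 4, the rate is optimal among polynomial-time methods up to subpolynomial factors, conditionally on HPC.

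Our estimators need not have CP rank $K$, and we do not claim to recover the factors. The programs have polynomial size but are large, and we report no experiments. We have not shown that the dependence on $\kappa$ or on $\log\|A\|_F$ is necessary. False discovery control is proved only for column-orthogonal designs.

## Appendix A. Proofs for Section 4

### A.1 Proof of Lemma 5

Both sides are symmetric and bilinear, so take $A'=A$. We have

$$\langle A,\Pi_1A\rangle=\sum_i\|A^\top D_i\|_F^2,\qquad\langle A,\Pi A\rangle=\langle A,\Pi^\Gamma A\rangle=\sum_i\operatorname{tr}(A^\top D_iA^\top D_i).$$

Now apply $\frac12\|G-G^\top\|_F^2=\|G\|_F^2-\operatorname{tr}(G^2)$ to $G=A^\top D_i$. ∎

### A.2 Proof of Lemma 6

By symmetry, assume $p_2\le p_1$. For an independent copy $z'$ of $z$, we have $zz^\top-z'z'^\top=gg'^\top+g'g^\top$, where $g,g'=(z\pm z')/\sqrt2$ are independent standard Gaussian vectors. By Jensen's inequality and a permutation of columns, it suffices to bound $\sum_jG_j\otimes G_j'^\top$, with independent standard Gaussian $p_1\times p_2$ matrices.

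Put $h=\lceil p_1/p_2\rceil$. Extend each $G_j$ by Gaussian rows and cut it into $h$ square blocks $G_{jl}$. Up to permutations, our matrix is a submatrix of

$$\Xi=\sum_{j,l}G_{jl}\otimes J_{jl},\qquad J_{jl}=e_l\otimes G_j'^\top,\quad e_l\in\mathbb R^h.$$

Let $a^2=\max(\|\sum J_{jl}J_{jl}^\top\|,\|\sum J_{jl}^\top J_{jl}\|)$. By (G1), concentration and $k\le Cp_1$,

$$(\mathbb Ea^{2k})^{1/k}\le C(Np_1+p_1^2/p_2).$$

Condition on the $G'_j$. Wick's formula gives $\mathbb E\operatorname{tr}(\Xi\Xi^\top)^k=\sum_\pi\gamma(\pi)\alpha(\pi)$, where $\pi$ runs over the pairings of $2k$ positions. Here $\gamma(\pi)\ge0$, and for a $p_2\times p_2$ standard Gaussian matrix $G$,

$$\sum_\pi\gamma(\pi)=\mathbb E\operatorname{tr}(GG^\top)^k\le p_2\{C(p_2+k)\}^k.$$

The factor $\alpha(\pi)$ is the sum of $\operatorname{tr}(J_{i_1}J_{i_2}^\top\cdots J_{i_{2k}}^\top)$ over indices that agree on each pair of $\pi$. The inequality of Buchholz (2001) states that

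$$|\alpha(\pi)|\le\max\Big\{\operatorname{tr}\big(\textstyle\sum_iJ_iJ_i^\top\big)^k,\ \operatorname{tr}\big(\sum_iJ_i^\top J_i\big)^k\Big\},$$

which is at most $2p_1a^{2k}$. Hence

$$\mathbb E\|\Xi\|^{2k}\le2m\{C(p_2+k)(Np_1+p_1^2/p_2)\}^k.$$

Taking the $2k$th root proves the lemma. ∎

## Appendix B. Proofs for Section 3.1

We normalize so that $Y'=A+Z$ has unit noise.

### B.1 Proof of Theorem 1

The class and the bound are symmetric in modes two and three, so assume $p_2\le N$. Put

$$\tau^2=d+N+\sqrt{mN},\qquad\ell_0=\log(2mN),\qquad L=\log(2+\|A\|_F).$$

Our choice of $T$ gives

$$Tp_2\le TN\le\tau^2,\qquad Kp_2/T\le\tau^2. \tag{6}$$

All the $S_t$ belong to the deterministic family $\mathcal S$ of spans of at most $T$ grid vectors in the unit ball. Its size satisfies

$$\log|\mathcal S|\le Tp_2\log(3mp_2)\le C\tau^2\ell_0.$$

We will bound the noise uniformly over $\mathcal S$, which accounts for the dependence of $S_t$ on $Z$.

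**Step 1: the basic inequality.** Fix an iteration, and write $S=S_t$ and $(M,\Pi,Q)$ for its solution. If $P=0$, then $Q=0$ and the bounds on $Q(A)$ below are trivial. Assume $P\ne0$.

Scale $U$ so that its singular values lie in $[1/\kappa,1]$. Let $u_k^*$ be the columns of $U^*=U(U^\top U)^{-1}$. Choose a unit vector $\bar v_k\in S^\perp$ such that $Pv_k$ is a multiple of $\bar v_k$. Build $\Pi^*$ from the matrices $D_k=u_k^*\bar v_k^\top$ as in Lemma 5, and put $M^*=U^*U^{*\top}+I-UU^{*\top}$.

This pair is feasible. Moreover, $(M^*-\Pi_1^*)A_j=0$, and $PA_j^\top D_k=w_{jk}Pv_k\bar v_k^\top$ is symmetric. Lemma 5, applied to the slices $A_jP$, shows that $Q^*=M^*\otimes P-\Pi^*$ annihilates every $A_j$. Optimality of $Q$ therefore gives

$$Q(A)\le2|Q(A,Z)|+\langle Q^*-Q,\mathcal N\rangle. \tag{7}$$

**Step 2: the quadratic term.** The trace constraints and the invariance under partial transposition yield

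$$|\langle Q^*-Q,\mathcal N\rangle|\le2\kappa^2K\xi,\qquad\xi=\|\mathcal N^\Gamma\|+\max_{S\in\mathcal S}\Big\|\sum_jZ_jPZ_j^\top-N(\operatorname{tr}P)I\Big\|.$$

The last norm is at most

$$\Big\|\sum_jZ_jZ_j^\top-Np_2I\Big\|+\big\|[Z_1(I-P),\dots,Z_N(I-P)]\big\|^2+NT.$$

The middle matrix is, up to an isometry, standard Gaussian with $p_1$ rows and at most $NT$ columns. Thus (G1), (G2), (6) and Lemma 6 give $\mathbb E\xi\le C\tau^2\ell_0$.

**Step 3: the cross term.** For each $S\in\mathcal S$, define the deterministic operators

$$\partial_SD=\big(P(A_j^\top D-D^\top A_j)P\big)_{j\le N},\qquad\mathcal L_S=\partial_S^*\partial_S,\qquad\Lambda_S=\partial_S(I+\mathcal L_S)^{-1}\partial_S^*.$$

Since $\partial_SD$ depends only on $U^\top D$, the rank of $\partial_S$ is at most $Kp_2$. Also $0\preceq\Lambda_S\preceq I$. Let $G_S$ be the partial trace

$$(G_S)_{b'b''}=\sum_{j,b}(\Lambda_S)_{(j,b,b'),(j,b,b'')}.$$

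Then $G_S=PG_SP\succeq0$ and $\operatorname{tr}G_S\le Kp_2\le m$.

Factor $\Pi$ as in Lemma 5, with $D_i=D_iP$, and put $R=M-\Pi_1$. Identity (5) gives

$$Q(A)=\sum_j\|R^{1/2}A_jP\|_F^2+\frac12\sum_i\|\partial_SD_i\|^2,$$

$$Q(A,Z)=\sum_j\langle RA_jP,Z_j\rangle+\sum_i\big\langle\partial_SD_i,(Z_j^\top D_i)_j\big\rangle. \tag{8}$$

The matrix $[A_1P,\dots,A_NP]$ has rank at most $K$. Let $\zeta_1(S)$ be the Frobenius norm of the projection of $[Z_1,\dots,Z_N]$ onto its row space. Since $0\preceq R\preceq\kappa^2I$, the first sum in (8) is at most $\kappa\zeta_1(S)\sqrt{Q(A)}$ in absolute value. By (G2),

$$\mathbb E\max_S\zeta_1(S)^2\le CK\tau^2\ell_0.$$

For the second sum, introduce the Gaussian operator

$$\mathsf T_SD=\Lambda_S^{1/2}\big(Z_j^\top D(G_S+\tau^2I)^{-1/2}\big)_j,\qquad\omega=\max_{S\in\mathcal S}\|\mathsf T_S\|.$$

Insert $(I+\mathcal L_S)^{\pm1/2}$ and apply Cauchy–Schwarz. The second sum in (8) is then bounded in absolute value by

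$$\Big(\sum_i\langle D_i,(I+\mathcal L_S)D_i\rangle\Big)^{1/2}\Big(\sum_i\|\Lambda_S^{1/2}(Z_j^\top D_i)_j\|^2\Big)^{1/2}\le\sqrt{\kappa^2K+2Q(A)}\;\omega\sqrt{\langle\Pi_2,G_S\rangle+\kappa^2K\tau^2}.$$

Fix $S$ and $D$, and put $D'=D(G_S+\tau^2I)^{-1/2}$. The array $(Z_j^\top D')_j$ has covariance $I_N\otimes I_{p_2}\otimes D'^\top D'$. Hence

$$\mathbb E\|\mathsf T_SD\|^2=\langle G_S,D'^\top D'\rangle\le\|D\|_F^2.$$

For a fixed array $\Xi$, we have $\mathsf T_S^*\Xi=\sum_jZ_j(\Lambda_S^{1/2}\Xi)_j(G_S+\tau^2I)^{-1/2}$. Hence

$$\mathbb E\|\mathsf T_S^*\Xi\|_F^2\le p_1\|\Xi\|^2/\tau^2\le\|\Xi\|^2.$$

By (G3), $\mathbb E\|\mathsf T_S\|\le C\sqrt{\ell_0}$. This norm is a $\tau^{-1}$-Lipschitz function of $Z$. Concentration and the bound on $|\mathcal S|$ give $\mathbb P(\omega^2>C\ell_0+4x)\le e^{-x}$. After enlarging $C$,

$$\mathbb E(\omega^2-C\ell_0)_+\le1/m.$$

Substitute these estimates into (7), and use $2ab\le\epsilon a^2+b^2/\epsilon$ to absorb the multiples of $Q(A)$ on the right. Since $\langle\Pi_2,G_S\rangle\le\kappa^2Km$ always holds, we obtain

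$$\mathbb EQ(A)\le C\ell_0\big\{\kappa^2K\tau^2+\mathbb E\langle\Pi_2,G_S\rangle\big\}. \tag{9}$$

**Step 4: the potential.** The last term in (9) need not be small in a given iteration. We show that it is small on average. Define

$$\Phi(S)=\log\det(I+\mathcal L_S).$$

Then $\Phi\ge0$, and $\Phi(S_1)\le Kp_2\log(1+4\|A\|_F^2)\le CKp_2L$.

Let $v\perp S$ be a unit vector. Put $S'=S+\operatorname{span}(v)$ and $P'=P-vv^\top$. As operators on $p_2\times p_2$ matrices,

$$P\otimes P-P'\otimes P'\succeq P\otimes vv^\top.$$

Concavity of $\log\det$ now gives

$$\Phi(S)-\Phi(S')\ge\operatorname{tr}\{(I+\mathcal L_S)^{-1}(\mathcal L_S-\mathcal L_{S'})\}\ge v^\top G_Sv.$$

Apply this with $v=P\tilde x/\|P\tilde x\|$. Since $\|\tilde x\|\le1$, $\|\tilde x-x\|\le1/m$ and $\|G_S\|\le m$,

$$\Phi(S_t)-\Phi(S_{t+1})\ge\tilde x^\top G_S\tilde x\ge x^\top G_Sx-2.$$

The same inequalities hold if $P\tilde x=0$. The sampling rule gives $\mathbb E[xx^\top\mid\text{past}]=\Pi_2/\operatorname{tr}\Pi$ when $\Pi\ne0$. Therefore

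$$\mathbb E\langle\Pi_2,G_{S_t}\rangle\le\kappa^2K\,\mathbb E\{\Phi(S_t)-\Phi(S_{t+1})+2\}.$$

Sum over $t$ and use (6) and (9). Writing $Q_t$ for the solution in iteration $t$, we get

$$\frac1T\sum_t\mathbb EQ_t(A)\le C\kappa^2K\tau^2\ell_0L. \tag{10}$$

**Step 5: the risk.** All the $Q_t$ and $S_t$ are independent of $Y''$. A unit vector $D$ in the range of $F$ satisfies $\langle D,\Pi D\rangle>1/2$, because $M\succeq I$. Hence $\operatorname{rank}F\le2\kappa^2K$. Also $I\otimes P-F\preceq2Q_t$. The conditional risk for the slices $A_jP$ is thus at most $2Q_t(A)+2\kappa^2KN$.

The slices $A_j(I-P)$ form a $p_1\times N\dim S_t$ matrix of rank at most $K$. The squared error of rank-$K$ truncation is at most $8K$ times the squared spectral norm of the noise. Its expectation is at most $CK(p_1+NT)\le CK\tau^2$. Convexity of the loss and (10) finish the proof. ∎

### B.2 Proof of Theorem 2

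By rotation invariance, take $u_k=e_k$ and $v_k=e_k$. Put $\tau_0^2=d+\sqrt{mN}$ and $Q=I-\Pi$. Let $\Pi^*$ project onto the span of the matrices $e_ke_k^\top$, $k\le K$.

Lemma 5 gives $0\preceq\Pi\preceq I$, so the conditional risk is at most $Q(A)+NK$. Since $\Pi^*$ is feasible and has the same trace as $\Pi$,

$$Q(A)\le2|Q(A,Z)|+\langle\Pi-\Pi^*,\mathcal N^\Gamma\rangle. \tag{11}$$

**Cross term.** Use (8) with $P=M=I$. The first sum is at most $\zeta_1\sqrt{Q(A)}$, with $\mathbb E\zeta_1^2\le Kp_1$.

Set $w_b=0$ for $b>K$. Viewed as a vector in the slice index, entry $(b,b')$ of $\partial D$ lies in $\operatorname{span}(w_b,w_{b'})$. Let $P_{bb'}$ project $\mathbb R^N$ onto this span. For fixed $b'$, the map

$$x\longmapsto\Big(P_{bb'}\sum_a(Z_{j,ab})_j\,x_a\Big)_{b\le p_2}$$

is, in orthonormal coordinates, a standard Gaussian matrix with $p_1$ columns and at most $2p_2$ rows. The maximum $\zeta_2$ of these $p_2$ norms has $\mathbb E\zeta_2^2\le Cd$. Applying the maps to the columns of the $D_i$ bounds the second sum in (8) by $\sqrt{2Q(A)}\,\zeta_2\sqrt K$. Hence

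$$|Q(A,Z)|\le\zeta\sqrt{Q(A)},\qquad\mathbb E\zeta^2\le CKd. \tag{12}$$

**Curvature.** The array $\pi_{ab}=\Pi_{ab,ab}$ has row and column sums at most one. For distinct $k,l\le K$,

$$c_{kl}:=|\Pi_{kk,ll}|=|\Pi_{kl,lk}|\le(\pi_{kl}+\pi_{lk})/2.$$

Thus $\sum_{l\ne k}c_{kl}\le1-\pi_{kk}$. Expanding $Q(A)=\sum_k\|w_k\|^2-\sum_{k,l}\langle w_k,w_l\rangle\Pi_{kk,ll}$ gives

$$Q(A)\ge\sum_k\|w_k\|^2\Big(1-\pi_{kk}-\sum_{l\ne k}c_{kl}\Big)+\frac12\sum_{k\ne l}c_{kl}\min_\pm\|w_k\pm w_l\|^2\ge\frac12\sum_k\Delta_k^2(1-\pi_{kk}).$$

Let $\mathcal I$ index the $K-K_0$ components not counted in $K_0$. Let $J$ project onto the span of $e_ke_k^\top$, $k\in\mathcal I$, and put $\bar J=I-J$. After absorbing the rescaling into $C_0$, the quantity $\varepsilon=\operatorname{tr}(\bar J\Pi)$ satisfies

$$K_0\le\varepsilon=K_0+\sum_{k\in\mathcal I}(1-\pi_{kk})\le\min\Big\{K,\ K_0+\frac{2Q(A)}{C_0\tau_0^2}\Big\}. \tag{13}$$

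**Quadratic term.** The matrices $J-J\Pi J$, $\bar J\Pi\bar J$ and $\Pi^*-J$ are positive semidefinite, each with trace at most $\varepsilon$. Together they contribute at most $3\varepsilon\|\mathcal N^\Gamma\|$ to (11). It remains to bound $2\langle J\Pi\bar J,\mathcal N^\Gamma\rangle$, a sum over entries $(kk,ab)$ with $k\in\mathcal I$.

If $a\ne k$ and $b\ne k$, then $\Pi_{kk,ab}^2=\Pi_{kb,ak}^2\le\pi_{kb}\pi_{ak}$. For fixed $k$, these entries have Euclidean norm at most $1-\pi_{kk}$. Their total contribution is therefore at most $2\varepsilon\|\mathcal N^\Gamma\|$.

In the remaining entries, exactly one of $a,b$ equals $k$. Let $\eta$ be the Euclidean norm of the corresponding entries of $\mathcal N^\Gamma$. Each has mean zero and variance $N$, so $\mathbb E\eta^2\le KdN$. Since $\|J\Pi\bar J\|_F^2\le\varepsilon$, they contribute at most $2\eta\sqrt\varepsilon\le\eta^2/d+d\varepsilon$.

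Put $\rho=(5\|\mathcal N^\Gamma\|+d-C_1\tau_0^2)_+$. For a sufficiently large absolute $C_1$, Lemma 6 and Markov's inequality give $\mathbb E\rho\le C\tau_0^2/m^2\le C(d+N)$. Combining (11)–(13) yields

$$Q(A)\le\tfrac12Q(A)+2\zeta^2+\eta^2/d+K\rho+C_1\tau_0^2K_0+\frac{2C_1}{C_0}Q(A).$$

Choose $C_0\ge8C_1$ and take expectations. ∎

## Appendix C. Proof of Theorem 3

We work at unit noise.

**Screening.** Let $Y=XB+Z$ have $m'$ columns, where $B$ has at most $s$ nonzero rows and $\|B\|_F\le e^\ell$. We claim that, with probability at least $1-2e^{-4\ell}$, the screened set satisfies

$$e(S):=\|P_S^\perp XB\|_F^2\le C_\phi s\ell(\sqrt{m'}+\ell),\qquad\|P_SZ\|_F^2\le C_\phi s\ell(m'+\ell). \tag{14}$$

Its size is at most $7s\ell/\phi^2$. The second bound follows from a chi-square tail bound and a union bound over sets of this size.

For $|J|=s$, put $a(J)=\|X_J^\top P_S^\perp XB\|_F^2$ and $g(J)=\sum_{j\in J}g_j$. By (3), the matrix $X_J^\top P_S^\perp$ has norm at most one, and its rank is at most $s$. The Gaussian and weighted chi-square tail bounds (Laurent and Massart, 2000) give

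$$|g(J)-a(J)|\le a(J)/2+C(\sqrt{sm'x}+x)$$

with probability at least $1-4e^{-x}$. Take $x=C_\phi s\ell^2$. Then, with probability at least $1-e^{-4\ell}$, the bound holds for all relevant pairs $(S,J)$, with remainder $\delta=C_\phi s\ell(\sqrt{m'}+\ell)$.

Let $J^*$ be a set of size $s$ containing the support of $B$. Write $P_S^\perp XB=XB'$, with $B'$ supported on $S\cup J^*$. The residual is orthogonal to the columns in $S$, so (3) gives

$$e(S)\le\sqrt{a(J^*)}\,\|B'\|_F\le\sqrt{a(J^*)e(S)}/\phi.$$

The chosen block $J$ has $g(J)\ge g(J^*)$. Hence $a(J)\ge\phi^2e(S)/3-4\delta/3$. Since $\|X_J\|\le1$, adding $J$ decreases $e(S)$ by at least $a(J)$. Thus

$$e(S\cup J)\le(1-\phi^2/3)e(S)+4\delta/3.$$

Iterating from $e(\emptyset)\le e^{2\ell}$ proves (14). The final projection in Algorithm 3 bounds the loss by $Ce^{2\ell}$, so the exceptional events contribute $O(1)$ to the risk.

**The response subspace.** Condition on step 1. Put $A=O^\top XB$ and $\Pi=\hat H\hat H^\top$. Then $A\in\mathbb B_\kappa$, its matrix rank is at most $K$, and $\|A\|_F\le e^\ell$. We claim that

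$$\mathbb E\|A(I-\Pi)\|_F^2\le C\kappa^2\ell^2K(d+\sqrt{mN}). \tag{15}$$

If $N\le m$, the Eckart–Young theorem gives $\|A(I-\Pi)\|_F\le2\|\hat A-A\|_F$. Theorem 1 then proves (15), since $N\le\sqrt{mN}$.

If $N>m$, compare $\Pi$ with a rank-$K$ projector whose range contains the rows of $A$. This gives

$$\|A(I-\Pi)\|_F^2\le2\|A(I-\Pi)\|_F\|P_AZ\|_F+2K\|\mathcal N\|,$$

where $P_A$ projects onto the column space of $A$. We have $\mathbb E\|P_AZ\|_F^2\le Km$ and $\mathbb E\|\mathcal N\|\le C\sqrt{mN}$, so (15) holds again.

By (3),

$$\phi^2\|B(I-\Pi)\|_F^2\le e(S)+\|A(I-\Pi)\|_F^2.$$

If $s\le K\sqrt r$, then $N\le C_\phi s\ell$ and $K\sqrt{\bar s}=\max(K\sqrt s,s)$. Otherwise $e(S)=0$ and $N=r=\bar s$. In both cases, (14) and (15) bound the contribution of $B(I-\Pi)$ by the right side of (4).

**The last step.** Given $\hat H$, the response $Y^{(3)}\hat H$ has mean $X\Theta$, with $\Theta=B\hat H$, and white noise in $K$ columns. Apply (14) with $m'=K$, followed by (3). The least squares fit satisfies $\|\hat W-\Theta\|_F^2\le C_\phi s\ell(K+\ell)$. This proves (a).

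For (b), we use the theorem of Brzyski et al. (2019) for orthogonal groups. With groups of size $K$, unit noise and the weights $\lambda_j$, group SLOPE has group FDR at most $q$. It applies conditionally on $\hat H$. A zero row of $B$ is a zero row of $\Theta$, so ${\rm TgFDR}\le q$.

It remains to bound the risk of this step. Write $\hat W$ as the proximal map of the penalty at $\Theta+Z$. By nonexpansiveness, $\|\hat W-\Theta\|_F\le\|Z-G\|_F$ for every subgradient $G$ of the penalty at $\Theta$.

Let $s_0\le s$ be the number of nonzero rows of $\Theta$. Let $\psi_{(1)}\ge\psi_{(2)}\ge\cdots$ be the noise norms on the other rows. On the nonzero rows, $G$ has norms $\lambda_1,\dots,\lambda_{s_0}$. On the other rows, we may take $G$ to be the noise with its $j$th largest row truncated to length $\lambda_{s_0+j}$. Hence

$$\mathbb E\|\hat W-\Theta\|_F^2\le2sK+2s\lambda_1^2+\sum_j\mathbb E(\psi_{(j)}-\lambda_{s_0+j})_+^2.$$

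The $\chi_K$ density satisfies $f(x+y)\le f(x)e^{-y^2/2}$ for $x\ge\sqrt{K-1}$ and $y\ge0$. Every $\lambda_j$ exceeds $\sqrt{K-1}$, because $q\le1/4$. A union bound over $j$-subsets therefore gives

$$\mathbb P(\psi_{(j)}>\lambda_{s_0+j}+y)\le\{eq(1+s/j)\}^je^{-jy^2/2}.$$

The terms with $j\le3s$ are each at most $C\ell$. The remaining terms are at most $2(0.91)^j$. Finally, $\lambda_1^2\le C(K+\ell)$. The risk of the last step is thus at most $Cs(K+\ell)$. ∎

## Appendix D. Proof of Theorem 4

**Part (a).** The class $\mathbb B_{\rm o}$ contains linear spaces of dimensions $Kp_1$, $Kp_2$ and $Ks$ whose elements have at most $s$ nonzero slices. For the first two, use a single slice with only $K$ nonzero columns or rows. For the third, fix $U,V$ and vary $s$ rows of $W$. In each space, the norm constraint allows a cube with sides $[-\sigma,\sigma]$. The product prior on $\{\pm\sigma\}$ has Bayes risk at least $c\sigma^2$ per coordinate.

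**Part (b).** Suppose such an estimator exists. We may assume that $\epsilon$ is smaller than the exponent of $s$.

*A rank-one instance.* Fix a large integer $L$, and let $t=h^L$. Let $a,b,c$ be the largest integers such that $a/L,b/L,c/L$ are strictly below the exponents of $p_1,p_2,\bar s$, respectively. Put

$$\nu=a+b+c,\qquad k=\lfloor h^{1/2-\delta}\rfloor,\qquad\mu=h^{-\delta},\qquad\lambda^2=\mu^2(k/\nu)^\nu.$$

Choose $L$ large and then $\delta$ small, so that $\lambda^2\ge t^{-\epsilon/2}\sqrt{m\bar s}$ for large $h$. Then $\lambda^2/K\to\infty$, and the assumed risk is $o(K\lambda^2)$ when $\sigma^2=2$.

Take an HPC instance on $\nu h$ vertices with clique size $k$. Divide the vertices into $\nu$ equal parts, and keep the edges with one vertex in each part. We Gaussianize the entries as in Ma and Wu (2015). Let $\varphi$ be the standard normal density, and put

$$\psi(x)=(e^{\mu x-\mu^2/2}-1-c_\mu)\mathbf 1\{|x|\le1/(2\mu)\},$$

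where $c_\mu$ makes $\int\psi\varphi=0$. For small $\mu$, we have $|\psi|\le1$. Replace each edge by a draw from $\varphi(1+\psi)$ and each nonedge by a draw from $\varphi(1-\psi)$. A fair bit becomes exactly standard normal. A planted edge is within total variation $e^{-\Omega(1/\mu^2)}$ of $N(\mu,1)$.

Reshape the array to size $h^a\times h^b\times h^c$. Under the null hypothesis, it is pure noise. Under the alternative, up to $o(1)$ in total variation, it is noise plus $A=u\circ v\circ w$, where $u,v$ are unit vectors. The vector $w$ has at most $k^c\le\sqrt{\bar s}$ nonzero entries, and $\|w\|^2/\lambda^2\to1$ in probability. Its law can be sampled efficiently by drawing a fresh vertex set. Split the array into two copies with variance two.

*Embedding among $K$ components.* Put $K'=\lceil K/2\rceil$. Form a $p_1\times p_2\times p$ array as follows. Place the first copy in a block that avoids the first $K'-1$ coordinates of modes one and two, and occupies the first $h^c$ slices. Fill all other entries with independent noise of variance two. Add $\sum_{i<K'}e_i\circ e_i\circ w_i$, where the $w_i$ are independent copies of $w$. Finally, rotate modes one and two by independent Haar orthogonal matrices.

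Under the alternative, the mean $B$ is LROD and has norm at most $pm$. It has at most $\min(\bar s,K\sqrt{\bar s})\le s$ nonzero slices. Its $K'$ components are exchangeable: the orthonormal factors are uniformly distributed and independent of the identically distributed, independent $w_i$. Label the embedded component by $K'$.

Run the estimator, and put $r_i=(u_i^\top(\hat B_j-B_j)v_i)_{j\le p}$. Orthogonality gives $\sum_i\|r_i\|^2\le\|\hat B-B\|_F^2$. By exchangeability,

$$\mathbb E\|r_{K'}\|^2=o(\lambda^2).$$

Undo the rotations, and let $\hat A$ be the estimated block. With probability tending to one,

$$\langle\hat A,A\rangle=\|w\|^2+\langle r_{K'},w\rangle\ge\lambda^2/2,\qquad\|\hat A\|_F\le\|w\|+\|\hat B-B\|_F\le2\sqrt K\lambda.$$

*The test.* Take the inner product of $\hat A/\|\hat A\|_F$ with the second copy, using zero if $\hat A=0$. Under the null hypothesis, this statistic is $O_{\mathbb P}(1)$. Under the alternative, it is at least $\lambda/(4\sqrt K)-O_{\mathbb P}(1)$. Since $\lambda/\sqrt K\to\infty$, thresholding at $\lambda/(8\sqrt K)$ gives a polynomial-time test with vanishing total error. This contradicts HPC. ∎
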